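# An Order Condition for Correlated Random Coefficients Models with Several Endogenous Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which averages of treatment effects are identified when there are $d$ endogenous variables and both the outcome equation and the first stage have random coefficients. The answer depends on the algebraic dimension $r$ of the first stage regressors, which in polynomial specifications is the number of continuous instruments. If $r\le d-2$, no weighted average of any one slope is identified. If $r\le d-1$, no two slopes are identified with the same weights. If $r\ge d$ and the first stage coefficients lie near a generic matrix, the joint distribution of the outcome coefficients is identified in a positively reweighted population. When the first stage is linear in $d$ continuous instruments, nearness is unnecessary and this population is unique: it weights each unit by the inverse absolute determinant of its first stage. Discrete instruments can fail to determine even the sign of an effect. For them we construct higher order versions of two-stage least squares whose bias has the smallest possible order. With continuous instruments of small support, the same estimators converge at a polynomial rate.

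## 1 Introduction

We consider the correlated random coefficients (CRC) model when more than one regressor is endogenous. A basic case is
$$
Y=B_0+B_X'X,\qquad X=A_0+AZ, \tag{1}
$$
where $X\in\mathbb R^d$ contains the treatments, $Z\in\mathbb R^d$ contains the instruments, and $B_X=(B_1,\dots,B_d)'$. All coefficients are unobserved, independent of $Z$, and arbitrarily dependent on each other. Linear simultaneous equations with random coefficients have this form. In a demand system, for instance, $A$ is the market-specific matrix by which costs pass through to prices.

The two-stage least squares (TSLS) estimand is $\mathbb E[A']^{-1}\mathbb E[A'B_X]$. For $d=1$ and $A\ge0$ it is a convex average of causal effects, as in the local average treatment effect (LATE) results of Imbens and Angrist (1994), Angrist, Graddy and Imbens (2000) and Chernozhukov et al. (2026). For $d\ge2$ it is not. Let $S=\pm1$ with equal probability, and take
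$$
X_1=Z_1+\rho SZ_2,\qquad X_2=\rho SZ_1+Z_2,\qquad B_1=0,\qquad B_2=1+S. \tag{2}
$$
The first treatment affects nobody, but its TSLS coefficient is $\rho$. This contamination of one effect by another is familiar from Kirkeboen, Leuven and Mogstad (2016) and Bhuller and Sigstad (2024).

Existing solutions remove dimensions of first stage heterogeneity. Heckman and Vytlacil (1998) and Wooldridge (2003) take $A$ to be constant. Masten and Torgovitsky (2014) give each basic endogenous variable a first stage that is increasing in its own scalar unobservable. Under this rank invariance condition they identify the average partial effect (APE) $\mathbb E[B_X]$, even with discrete instruments. Related restrictions are used by Florens et al. (2008), Imbens and Newey (2009) and Newey and Stouli (2018). For discrete treatments, Heckman and Pinto (2018), Lee and Salanié (2018) and Navjeevan, Pinto and Santos (2023) study what restrictions on response types deliver. Masten and Torgovitsky regard rank invariance as their most contestable assumption, and they point to the scarcity of interpretable parameters that are identified with rich heterogeneity in both equations.

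We determine when such parameters exist. The first stage may contain any known functions of the instruments, each with a random coefficient. The usual order condition, which counts these functions, is replaced by one that counts how many of them are algebraically independent. Call this number $r$.

- When the first stage coefficients fill an open set, an uncontaminated average of one effect requires $r\ge d-1$. Averages of several effects over a common population require $r\ge d$. For $d\ge2$ the APE is not identified by any instruments. These statements cover every use of the data.
- If $r\ge d$ and first stage heterogeneity is moderate, a common population generically exists, and the entire distribution of effects in it is identified.
- In model (1) with continuous instruments there is exactly one such population. Its weights are proportional to $1/|\det A|$.

The LATE theorem is thus the boundary case $d=1$, $r=0$, and it has no counterpart for two treatments and discrete instruments. Such instruments remain informative, however. If each takes $m+1$ values and $A$ varies by a relative amount $\rho$, the inverse determinant average can be recovered up to an error of order $\rho^m$, and this order is sharp.

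The closest work is by Hoderlein, Holzmann and Meister (2017) and Masten (2018). For $d=1$ they show that the distribution of the slope is identified, while the joint distribution of all coefficients is not. The scalar version of our identity (7) is due to Hoderlein, Holzmann and Meister, who eliminate the weight $1/|A|$ with an independence assumption. Its extension to matrices is immediate, and the use of moments to continue from a small support follows Masten (2018). Our contributions are the order condition, identification for nonlinear first stages, the uniqueness of the weight, and the results for discrete instruments. Two mathematical ideas are also borrowed. The series (4) adapts the multivariate Lagrange expansion of Good (1960), and the differential equations (5) are relatives of those in John (1938).

Section 2 contains the identification results and Section 3 treats discrete instruments. Sections 4 and 5 describe the estimators and their asymptotic behavior, and Section 6 concludes. Proofs not given in the text are in the appendix.

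## 2 Model and Identification

The outcome equation is
$$
Y=B_0+\sum_{j=1}^dB_jX_j+\sum_{j=d+1}^{d_x}B_jg_j(X)\equiv W(X)'B. \tag{3}
$$
In the terminology of Masten and Torgovitsky (2014), $X_1,\dots,X_d$ are basic endogenous variables and the $g_j(X)$ are derived ones. Everything may be read as conditional on covariates. Vector norms are Euclidean unless marked otherwise, and matrix norms are operator norms.

**Assumptions I.**

- **I1. (First stage)** $X=A_0+AZ$, where $Z\in\mathbb R^k$ is a vector of known functions of the instruments and $V\equiv(A_0,A)$ is a random $d\times(k+1)$ matrix.
- **I2. (Bounded coefficients)** $B$ and $V$ are bounded.
- **I3. (Derived variables)** The $g_j$ are known polynomials, and the components of $W$ are linearly independent.
- **I4. (Exogeneity)** $(B,V)$ is independent of $Z$.

Write $Y(x)=W(x)'B$ and $X(z)=A_0+Az$, and let $\mathcal Z$ be the support of $Z$. A *structure* is a distribution for $(B,V)$. Two structures are observationally equivalent if they give the same distribution to $(X(z),Y(X(z)))$ for every $z\in\mathcal Z$.

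The *algebraic dimension* $r$ is the largest number of components of $Z$ that satisfy no nontrivial polynomial equation on $\mathcal Z$. Finite support gives $r=0$. If $Z$ consists of $c$ jointly continuous instruments, polynomials in them, and interactions with finite-valued instruments, then $r=c$.

An estimand of the form $\mathbb E[t(X,Z)Y]$ equals $\sum_j\mathbb E[w_j(V)B_j]$, where $w_j(V)=\mathbb E[t(X,Z)W_j(X)\mid V]$. It vanishes whenever $B_j=0$ only if all the other weights are zero. We therefore study the parameters $\mathbb E[w(V)B_j]$. To add or compare two effects, the same $w$ is needed for both. For positive $w$, let $\mathbb P_w$ be the population reweighted by $w/\mathbb E[w]$, with expectation $\mathbb E_w$.

**Theorem 1.** *Suppose $r\ge d$. For almost every $d\times k$ matrix $\Pi$ there are a number $\rho>0$ and a function $w(A)\in[\frac12,\frac32]$, depending only on $\Pi$ and $\mathcal Z$, with the following property. Among structures that satisfy Assumptions I and $\|A-\Pi\|\le\rho$, the $\mathbb P_w$-distribution of $Y(x)$ is identified for every $x\in\mathbb R^d$. Hence $\mathbb E_w[B]$ is identified. If there are no derived variables, so is the $\mathbb P_w$-distribution of $B$.*

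The proof needs an operator that turns polynomials in $z$ into polynomials in the index $\Pi z$. When $k=d$ it is just substitution of $z=\Pi^{-1}x$. In general it averages over complex solutions of $\Pi z=x$.

**Proposition 1.** *Suppose $r\ge d$. For almost every $\Pi$ there are a constant $c>0$ and a linear map $\tau$, from real polynomials in $z$ to real polynomials in $x\in\mathbb R^d$, such that:*

1. *$\tau p=0$ if $p$ vanishes on $\mathcal Z$;*
2. *$\tau1=1$ and $\tau[(\Pi z)_i\,p]=x_i\,\tau p$;*
3. *$|\tau p(x)|\le\sup\{|p(z)|:z\in\mathbb C^k,\ \|z\|\le c(1+\|x\|_\infty)\}$ for all $x\in\mathbb C^d$. In particular, $\deg\tau p\le\deg p$.*

**Proof of Theorem 1.** Choose $\rho$ so that $\theta\equiv c\rho<1$ and $(1-\theta)^{-d}\le\frac32$. Fix a realization of $(B,V)$ and put $U(z)=X(z)-\Pi z$. For a polynomial $p$ define
$$
\mathcal Lp(x)=\sum_{\alpha\in\mathbb N_0^d}\frac1{\alpha!}\,\partial^\alpha\tau\big[(-U)^\alpha p\big](x). \tag{4}
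$$
By property 3 and Cauchy's inequality on the polydisc of radius $R$ about $x$, term $\alpha$ has absolute value at most
$$
C_R\left(\frac{\|A_0\|+\theta(1+\|x\|_\infty+R)}{R}\right)^{|\alpha|},
$$
where $C_R$ is the supremum of $|p|$ over $\|z\|\le c(1+\|x\|_\infty+R)$. For large $R$ the ratio is below one. The series therefore converges absolutely, and uniformly over bounded coefficients.

For $p=1$, term $\alpha$ is a derivative of order $|\alpha|$ of a polynomial of degree at most $|\alpha|$. It depends on neither $x$ nor $A_0$, and letting $R\to\infty$ bounds it by $\theta^{|\alpha|}$. So $w(A)\equiv\mathcal L1$ satisfies $|w-1|\le(1-\theta)^{-d}-1\le\frac12$.

Next we show that $\mathcal L[X_i(\cdot)p]=x_i\mathcal Lp$. Let $t_\alpha=\partial^\alpha\tau[(-U)^{\alpha+e_i}p]/\alpha!$, with $t_\alpha=0$ if $\alpha$ has a negative entry. Since $X_i(z)=(\Pi z)_i+U_i(z)$, property 2 and the product rule give
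$$
\frac1{\alpha!}\partial^\alpha\tau[(-U)^\alpha X_ip]
=\frac{x_i}{\alpha!}\partial^\alpha\tau[(-U)^\alpha p]+t_{\alpha-e_i}-t_\alpha .
$$
The last two terms cancel when summed over $\alpha$.

Because $Y(\cdot)$ is a polynomial, repeated use of this identity yields $\mathcal L[Y(X(\cdot))^l](x)=w(A)Y(x)^l$ for each integer $l\ge0$. Taking expectations,
$$
\mathbb E[w(A)Y(x)^l]=\sum_\alpha\frac1{\alpha!}\partial^\alpha\tau\mu_{\alpha l}(x),
\qquad
\mu_{\alpha l}(z)\equiv\mathbb E\big[(-U(z))^\alpha Y(X(z))^l\big].
$$
By I4, the polynomial $\mu_{\alpha l}$ agrees on $\mathcal Z$ with $\mathbb E[(\Pi Z-X)^\alpha Y^l\mid Z=z]$. By property 1, the data determine $\tau\mu_{\alpha l}$. All $\mathbb P_w$-moments of the bounded variable $Y(x)$ are thus identified, and so is its distribution. The last two claims follow from I3 and the Cramér–Wold theorem. ∎

The series (4) evaluates each unit's outcome at the instrument values that would give that unit the treatment $x$. These values differ across units and need not lie in $\mathcal Z$, or even be real. Each unit is counted with a weight that does not depend on $x$, so contrasts across $x$ are causal. For example, if $d=1$ and the first stage is a polynomial of degree $k$ in one continuous instrument, then $w$ is inversely proportional to the unit's leading coefficient.

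Since $\mathbb P_w$ and $\mathbb P$ have the same null sets, Theorem 1 also settles questions that involve no weights. Without derived variables, the data reveal whether $B_1=0$ for everyone, whether $B_1\ge0$ for everyone, and whether $B_1+B_2=1$ for everyone.

To state the converse we need a condition saying that heterogeneity is present in all directions.

**Assumption H.** The distribution of $(B,V)$ has a density that is continuous and positive on $\mathcal B\times\mathcal O$, where $\mathcal B$ is an open ball and $\mathcal O$ is a connected open set with $\mathbb P(V\in\mathcal O)=1$.

Let $V_i\in\mathbb R^{k+1}$ be row $i$ of $V$ and $\nabla_i$ the gradient in that row. Put $V_0=(1,0,\dots,0)'$, and let $\delta_{il}$ be the Kronecker delta.

**Theorem 2.** *Let Assumptions I and H hold and let $\mathbb E|w(V)|<\infty$. Suppose that, for some $j\in\{0,\dots,d\}$, $\mathbb E[w(V)B_j]$ is identified when the distribution of $V$ is known.*

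*(a) In the sense of distributions on $\mathcal O$,*
$$
(V_l'\nabla_i+\delta_{il})\,w=0\qquad\text{for all }i\in\{1,\dots,d\},\ l\in\{0,\dots,d\}\setminus\{j\}. \tag{5}
$$
*In particular, if $d\ge2$ then no component of the APE is identified.*

*(b) If $j\ge1$ and $r\le d-2$, then $w(V)=0$ almost surely.*

*(c) If $j\ge1$, $r\le d-1$, and $\mathbb E[w(V)B_{j'}]$ is also identified for some other $j'\in\{0,\dots,d\}$, then $w(V)=0$ almost surely.*

Taking $i=l$ in (5) shows that a weight for $B_j$ is homogeneous of degree $-1$ in every other row of the first stage. A unit whose other treatment responds twice as strongly must count half as much. This is why constant weights fail.

The set $\mathcal O$ can be arbitrarily small. Inequality restrictions such as monotonicity or diagonal dominance therefore do not escape Theorem 2. Constant coefficients, exact zeros in $A$, and rank invariance do escape it, because they confine $V$ to a set of lower dimension. The proof never alters the distribution of $V$, so it applies within the class of Theorem 1. For that class, $r\ge d$ is necessary and sufficient for a common population to exist.

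When $k=d$, the restriction to a neighborhood can be dropped and all identified weights can be listed. Let $Z(x)=A^{-1}(x-A_0)$ be the instrument value at which a unit takes treatment $x$.

**Theorem 3.** *Let Assumptions I hold with $k=r=d$ and $\kappa\equiv\mathbb E[1/|\det A|]<\infty$. Let $\mathbb P^*$ be $\mathbb P_w$ for $w=1/|\det A|$.*

*(a) The data determine $\kappa$ and the $\mathbb P^*$-distribution of $(Y(x),Z(x))$ for every $x$. Conversely, these determine the distribution of $(Y,X)$ given $Z$. In particular, the conclusions of Theorem 1 hold for $\mathbb P^*$.*

*(b) Under Assumption H, an integrable $w$ makes $\mathbb E[w(V)B_j]$ identified for two different $j\in\{0,\dots,d\}$ if and only if $w$ is a constant multiple of $1/|\det A|$.*

*(c) Suppose there are no derived variables and $j\ge1$. Then $\mathbb E[w(V)B_j]$ is identified for every integrable weight of the form*
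$$
w=\frac{\omega(A^{-1}e_j)}{|\det A|}. \tag{6}
$$
*Under Assumption H, every weight for which it is identified has this form locally on $\mathcal O$.*

**Proof of Theorem 3.** (a) Each moment of $(X(z),Y(X(z)))$ is a polynomial in $z$, and no nonzero polynomial vanishes on $\mathcal Z$. The distribution of this bounded vector is therefore identified for every $z\in\mathbb R^d$. For measurable $\varphi\ge0$, Tonelli's theorem and the substitution $x=X(z)$ give
$$
\int\mathbb E\,\varphi\big(z,X(z),Y(X(z))\big)\,dz
=\kappa\int\mathbb E^*\varphi\big(Z(x),x,Y(x)\big)\,dx. \tag{7}
$$
Take $\varphi=K(x)\phi(z,y)$ with $K$ integrable and $\phi$ bounded and continuous. As $K$ varies, (7) identifies the continuous function $x\mapsto\kappa\,\mathbb E^*\phi(Z(x),Y(x))$. Taking $\varphi=K(z)\phi(x,y)$ gives the converse.

(b) Sufficiency is in (a). For necessity, note that $A$ is nonsingular throughout $\mathcal O$, since otherwise H would make $\kappa$ infinite. We have $V_l'\nabla_i\det A=\delta_{il}\det A$, so (5) says that the vector fields $V_l'\nabla_i$ with $l\ne j$ annihilate $w\det A$. With two values of $j$, all $d(d+1)$ fields do so. They span the tangent space because $V_0,\dots,V_d$ are linearly independent. Hence $w\det A$ is constant on $\mathcal O$.

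(c) As $t\to\infty$, $(Y(te_j),Z(te_j))/t\to(B_j,A^{-1}e_j)$. So (a) identifies the $\mathbb P^*$-distribution of this pair, which gives sufficiency. For necessity, $V_l'\nabla_i(A^{-1}e_j)=-\delta_{lj}A^{-1}e_i$. The $d^2$ fields with $l\ne j$ therefore span the tangent spaces of the level sets of $V\mapsto A^{-1}e_j$, and $w\det A$ is locally constant along those sets. ∎

Part (a) says that the instruments carry the same information as a randomized experiment on $X$ that is run in the population $\mathbb P^*$ and records $(Y(x),Z(x))$. No sign restriction on $A$ is involved. For $d=1$, (6) permits any function of $A$, including the TSLS weight and the constant weight. For $d\ge2$, undoing the reweighting would involve all columns of $A^{-1}$ at once, and the experiment does not reveal their joint distribution with $B_j$.

The weights favor units that respond weakly, and $\kappa<\infty$ is a relevance condition that limits their number. They drop out if $|\det A|$ is independent of $B$, however the entries of $A$ depend on $B$. The theorem also covers $X=A_0+A\psi(Z)$ with an unknown $\psi$ taking values in $\mathbb R^d$. If $\mathbb E[A]$ is nonsingular, apply it with $\mathbb E[X\mid Z]$ in place of $Z$.

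The next result shows that the threshold in Theorem 2(b) cannot be raised. The treatment of interest may have a binary instrument, provided the others have continuous ones.

**Corollary 1.** *Let Assumptions I hold with $k=d\ge2$ and no derived variables. Suppose $Z_1\in\{0,1\}$, and that $(Z_2,\dots,Z_d)$ has algebraic dimension $d-1$ given either value of $Z_1$. Partition $A$ after its first row and column, and suppose $|\det A_{22}|$ is bounded away from zero. Then $\mathbb E[wB_1]$ and $\mathbb E[w]$ are identified for*
$$
w=\widetilde A/|\det A_{22}|,\qquad \widetilde A\equiv A_{11}-A_{12}A_{22}^{-1}A_{21}.
$$

**Proof.** Given $Z_1=z_1$, solve the last $d-1$ first stage equations for $(Z_2,\dots,Z_d)$. This writes $X_1$ and $Y$ as affine functions of $(X_2,\dots,X_d)$ with bounded random coefficients. Theorem 3(a) identifies the means of the two intercepts, weighted by $1/|\det A_{22}|$. Moving $z_1$ from 0 to 1 changes these intercepts by $\widetilde A$ and $\widetilde AB_1$. ∎

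Here $\widetilde A$ is the response of $X_1$ to its instrument when the other instruments adjust to hold the other treatments fixed. The weights are nonnegative if this compensated response is.

## 3 Discrete Instruments

Theorem 2 concerns weighted means. With finite support, turning to quantiles or signs does not help.

**Theorem 4.** *Let $d\ge2$ and let $\mathcal Z$ be finite. For every nonempty open set $\mathcal O$ and every $\varepsilon\in(0,1)$, there are a number $t>0$ and three observationally equivalent structures that satisfy Assumptions I and have $V\in\mathcal O$. In the first, $B_1=0$ for all units. In the second, $B_1=t$ with probability $1-\varepsilon$ and $B_1=0$ otherwise. In the third, the same holds with $-t$ in place of $t$.*

The effect $t$ may be small, and we now measure how large such ambiguities can be. From here on we work with model (1). The target is
$$
\beta^*\equiv\frac{\mathbb E[B_X/|\det A|]}{\mathbb E[1/|\det A|]}.
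$$
An invertible affine transformation of $Z$ leaves $\beta^*$ unchanged. Suppose one has been chosen so that $\|I-A\|\le\rho<1$. The natural choice replaces $Z$ by the fitted value $\mathbb E[X\mid Z]$. Let $U=X-Z$.

Suppose that $Z$ has $2m$ moments and that no nonzero polynomial of degree at most $m$ vanishes on $\mathcal Z$. For $|\gamma|\le m$, let $q_\gamma$ be the unique polynomial of degree $|\gamma|$ with $\mathbb E[q_\gamma(Z)p(Z)]=\partial^\gamma p$ for all polynomials $p$ of degree at most $|\gamma|$. Define
$$
T_j=\sum_{|\alpha|<m}\frac{(-U)^\alpha}{\alpha!}\,q_{\alpha+e_j}(Z),
\qquad
\beta_m=\mathbb E[TX']^{-1}\mathbb E[TY]. \tag{8}
$$
We call $\beta_m$ the TSLS estimand of order $m$. Order one is ordinary TSLS. For standard normal $Z$, order two uses the instrument $T=Z-(ZZ'-I)U$.

**Proposition 2.** *Let Assumptions I and the conditions above hold, and put $\epsilon_m=\binom{m+d}{d}\rho^m(1-\rho)^{-d}$. Then $\mathbb E[T\mid B,V]=0$ and $\|\mathbb E[TX'\mid B,V]-I/\det A\|\le\epsilon_m$. Hence, if $\epsilon_m<\kappa$,*
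$$
\|\beta_m-\beta^*\|\le\frac{\epsilon_m}{\kappa-\epsilon_m}\,\mathbb E\|B_X-\beta^*\|.
$$

Although $T$ contains the endogenous residual $U$, it has mean zero for every type of unit. In example (2), formula (13) in the appendix gives $\beta_2=(0,1)'$, so the spurious effect disappears at order two.

No method improves on the order $\rho^m$. Consider all structures with $\|I-A\|\le\rho$, $\|A_0\|\le1$ and $\|B\|\le1$. Let $D^*(\rho)$ be the supremum of the distance between the values of $\beta^*$ in two observationally equivalent structures of this kind. Define $D(\rho)$ in the same way for the APE.

**Theorem 5.** *Suppose the lowest degree of a nonzero polynomial vanishing on $\mathcal Z$ is $m+1\ge2$. Then $D^*(\rho)\asymp\rho^m$ as $\rho\to0$. If $d\ge2$, then $D(\rho)\asymp\rho$ for every $\mathcal Z$ that is not contained in a hyperplane.*

The first hypothesis holds for a factorial design with $m+1$ levels of each instrument. Each added level gains one power of $\rho$ for $\beta^*$. For the APE, no design improves on the order already attained by TSLS.

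## 4 Estimation

The sample version of (8) takes three steps.

1. Regress $X$ on a constant and $Z$, and keep the fitted values $\widehat Z_i$ and residuals $\widehat U_i$.
2. For each $l\le m$, let $P_l(z)$ list the monomials of degree at most $l$. For $|\gamma|=l$, let $\widehat q_\gamma(z)$ be $\gamma!$ times entry $\gamma$ of
$$
\Big(\frac1n\sum_iP_l(\widehat Z_i)P_l(\widehat Z_i)'\Big)^{-1}P_l(z).
$$
3. Form $\widehat T_i$ as in (8) from $\widehat U_i$ and $\widehat q_\gamma(\widehat Z_i)$, and set $\widehat\beta_m=(\sum_i\widehat T_iX_i')^{-1}\sum_i\widehat T_iY_i$.

A simpler estimator is available under Theorem 3 when $Z$ has a known density $f$ with wide support. Let $K$ be a bounded density with compact support, and suppose $f(Z(x))$ is bounded away from zero over all units and all $x$ with $K(x)>0$. By (7), least squares of $Y$ on $W(X)$ with weights $K(X)/f(Z)$ has population coefficient $\mathbb E^*[B]$. Its summands are bounded, so it is $\sqrt n$-consistent. Weighting by the inverse density of an instrument in this way goes back to Lewbel (2007) and Hoderlein, Holzmann and Meister (2017). The estimator $\widehat\beta_m$ needs no such support condition.

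## 5 Asymptotic Theory

**Theorem 6.** *Let Assumptions I and E hold.*

*(a) Fix $m$. Suppose that no nonzero polynomial of degree at most $m$ vanishes on $\mathcal Z$ and that $\mathbb E[TX']$ is nonsingular. Then $\sqrt n(\widehat\beta_m-\beta_m)$ has a centered normal limit, which the nonparametric bootstrap estimates consistently.*

*(b) Suppose $Z$ has a density that is bounded away from zero on some cube. There is a constant $C>1$, depending only on $d$, the distribution of $Z$, $\mathbb E[V]$ and a bound on $(Y,X)$, such that $m=\lfloor\log n/(2\log(C/\rho))\rfloor$ gives*
$$
\widehat\beta_m-\beta^*=O_{\mathbb P}\big(n^{-\nu}\log^dn\big),\qquad \nu=\frac{\log(1/\rho)}{2\log(C/\rho)}.
$$

**Assumptions E.**

- **E1. (Sampling)** The observations are i.i.d. draws from model (1), and $Z$ is bounded.
- **E2. (First stage dispersion)** $\Pi=\mathbb E[A]$ is nonsingular, and $\|I-A\Pi^{-1}\|\le\rho$ for some $\rho\in(0,1)$. The objects $T$ and $\beta_m$ are built from the fitted value $\mathbb E[X\mid Z]$.

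Part (a) applies to discrete instruments, and Proposition 2 bounds the remaining bias. In part (b) the cube may be arbitrarily small. For a given $C$, the exponent $\nu$ tends to $1/2$ as first stage heterogeneity shrinks. We do not claim that it is optimal.

## 6 Conclusion

With several endogenous variables and first stage coefficients that vary in all directions, a causal interpretation requires continuous variation in the instruments. An average of one effect needs algebraic dimension at least $d-1$, and a common population needs at least $d$. For a first stage that is linear in $d$ instruments, the only common population is the one weighted by the inverse absolute determinant. Higher order TSLS approaches its average effects at the best possible order.

Three questions remain open. First, Theorem 1 is local, and we do not know the largest set of nonlinear first stages on which a positive weight exists. Second, for $r=d-1$ we have shown that a weight exists in one natural design, but have not described all such designs. Third, practical use calls for a data-driven choice of $m$ and for evidence on finite sample performance.

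## Appendix A: Proofs

Let $\overline{\mathcal Z}\subseteq\mathbb C^k$ be the set of common complex zeros of the polynomials that vanish on $\mathcal Z$. Its dimension is $r$ (Cox, Little and O'Shea, 2015, Chapter 9). We use the following form of Noether normalization.

**Lemma 1.** *Let $\mathcal V\subseteq\mathbb C^k$ be an algebraic set of dimension at most $s$. For almost every real $s\times k$ matrix $L$ and all large $N$, every polynomial of degree at most $N+1$ agrees on $\mathcal V$ with $p_0+\sum_{l=1}^s(Lz)_l\,p_l$ for some polynomials $p_l$ of degree at most $N$.*

**Proof.** The leading forms of the polynomials vanishing on $\mathcal V$ define a cone of dimension at most $s$. For $L$ outside a proper algebraic set, the kernel of $L$ meets this cone only at zero. By the Nullstellensatz, every form of large degree $N+1$ is then the sum of such a leading form (or zero) and $\sum_l(Lz)_lp_l$, with $p_l$ forms of degree $N$. On $\mathcal V$, that leading form equals a polynomial of lower degree. ∎

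**Proof of Proposition 1.** Choose an irreducible variety $\mathcal V\subseteq\overline{\mathcal Z}$ of dimension $d$, and let $L=\Pi$ be as in Lemma 1. Applying the lemma to each $z_i^{N+1}$ shows that $\|z\|\le c(1+\|\Pi z\|_\infty)$ on $\mathcal V$ for some $c$. The lemma also shows that $\Pi:\mathcal V\to\mathbb C^d$ is a finite morphism. It is therefore onto, and off an algebraic hypersurface it is a holomorphic covering with finitely many sheets.

Off that hypersurface, let $\tau_0p(x)$ be the average of $p$ over $\{z\in\mathcal V:\Pi z=x\}$. This function is holomorphic and satisfies the bound in property 3. By Riemann's extension theorem it extends to an entire function, and by its growth it is a polynomial. Properties 1 and 2 hold for $\tau_0$ by construction. All three properties pass to the real polynomial $\tau p(x)=\frac12\{\tau_0p(x)+\overline{\tau_0p(\bar x)}\}$. ∎

In the next three proofs, $\tilde z=(1,z')'$ and $X_l=v_l'\tilde z$ is regarded as a function of the first stage coefficients $v$, with $X_0=1$. An *operator* is a linear differential operator in $v$ with smooth coefficients that do not depend on $z$. A star denotes its formal adjoint.

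**Lemma 2.** *Suppose operators $\mathcal M_0,\dots,\mathcal M_d$ on an open set $\mathcal O'\subseteq\mathcal O$ satisfy $\sum_l\mathcal M_l[X_lF(X)]=0$ for all smooth $F$ and all $z\in\mathcal Z$. Under the hypotheses of Theorem 2, $\mathcal M_jw=0$ on $\mathcal O'$.*

**Proof.** Take $\chi\in C_c^\infty(\mathcal O')$ and a probability density $\eta\in C_c^\infty(\mathcal B)$. Set
$$
\sigma(b,v)=-\sum_{l=0}^d(\mathcal M_l^*\chi)(v)\,\partial_{b_l}\eta(b).
$$
For smooth $\varphi(x,y)$, let $F(x)=\int(\partial_y\varphi)(x,W(x)'b)\,\eta(b)\,db$. Integrating by parts in $b$ and then in $v$ gives, for $z\in\mathcal Z$,
$$
\iint\varphi(X,W(X)'b)\,\sigma\,db\,dv=\int\chi\sum_l\mathcal M_l[X_lF(X)]\,dv=0 .
$$
Also $\int\sigma\,db=0$. By H, adding a small multiple of $\sigma$ to the density of $(B,V)$ yields an observationally equivalent structure with the same distribution of $V$. The change in $\mathbb E[wB_j]$ is that multiple of $\int w\,\mathcal M_j^*\chi\,dv$, which must therefore vanish. ∎

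**Proof of Theorem 2.** (a) For smooth $G$ we have $V_l'\nabla_i[G(X)]=X_l(\partial_iG)(X)$. Hence
$$
(V_l'\nabla_i+\delta_{il})[X_jF]=X_lX_j\,\partial_iF+\delta_{ij}X_lF+\delta_{il}X_jF=(V_j'\nabla_i+\delta_{ij})[X_lF]. \tag{9}
$$
For $l\ne j$, Lemma 2 gives (5). If $d\ge2$, taking $i=l\ne j$ shows that $w=1$ violates (5).

For (b) and (c), fix $i\ge1$ and a set $\Lambda\subseteq\{1,\dots,d\}\setminus\{i\}$ with $r$ elements. Consider the linear map $(p_l)\mapsto\sum_{l\in\Lambda\cup\{0\}}X_lp_l$, from real polynomials of degree at most $N$ to polynomial functions on $\mathcal Z$ of degree at most $N+1$. By Lemma 1 for $\overline{\mathcal Z}$, after taking real parts, it is onto for almost every $v^0$ and all large $N$. It then has a right inverse that is smooth in $v$ near $v^0$.

So any $p(z,v)$ that is smooth in $v$ and has degree at most $N+1$ in $z$ equals $\sum_lX_lp_l$ on $\mathcal Z$, with coefficients that are smooth near $v^0$. Write $p_l$ as a form of degree $N$ in $\tilde z$. Let $\mathcal M_l$ result from replacing $\tilde z$ by $\nabla_i$, with the coefficients placed on the left. Since $l\ne i$,
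$$
p\cdot(\partial_i^NF)(X)=\sum_{l\in\Lambda\cup\{0\}}\mathcal M_l[X_lF(X)]. \tag{10}
$$
Let $\Theta=V_i'\nabla_i$ and $Q_N(u)=u(u-1)\cdots(u-N+1)$. Then $Q_N(\Theta)[G(X)]=X_i^N(\partial_i^NG)(X)$. Dividing $Q_N(u)$ by $u+1$ leaves the nonzero remainder $Q_N(-1)$.

(b) Since $r\le d-2$, we can choose $i\ne j$ and $\Lambda$ with $j\notin\Lambda$. By (9), $(\Theta+1)[X_jF]=V_j'\nabla_i[X_iF]$. Also, $Q_N(\Theta)[X_jF]=X_jX_i^N\partial_i^NF$ has the form (10). Division with remainder now gives operators near $v^0$ such that
$$
X_jF(X)=\sum_{l\in\Lambda\cup\{0,i\}}\mathcal M_l[X_lF(X)]. \tag{11}
$$
By Lemma 2, $w=0$ almost everywhere near $v^0$. This holds for almost every $v^0\in\mathcal O$.

(c) Since $r\le d-1$, we can take $i=j$. Then
$$
Q_{N+1}(\Theta)[X_jF]=X_j^{N+2}\,\partial_j^{N+1}F+(N+1)X_j^{N+1}\,\partial_j^NF .
$$
Both terms have the form (10), the first with $N+1$ in place of $N$. Lemma 2 gives $Q_{N+1}(\Theta)w=0$ near almost every $v^0$. Part (a) applied to $j'$ gives $\Theta w=-w$. Hence $Q_{N+1}(-1)w=0$. ∎

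**Proof of Theorem 4.** Here $r=0$. Shrink $\mathcal O$ so that (11) holds on it with $j=1$, $i=2$ and $\Lambda$ empty, and so that the numbers $X_2(z)$, $z\in\mathcal Z$, are distinct. Iterating (11) gives operators with
$$
X_1^sF=\sum_{l=0}^s\mathcal M_{sl}[X_2^lF]. \tag{12}
$$
Set all outcome coefficients other than $B_0,B_1,B_2$ to zero. Write $b=(b_0,b_2)$ and $y=b_0+b_2X_2$. Let $g(v,b)=\chi(v)\eta(b)$ be a smooth probability density with compact support in $\mathcal O\times\mathbb R^2$. For $|t|\le1$ we construct functions $g_t$, supported in a fixed compact subset of $\mathcal O\times\mathbb R^2$, that tend to $g$ uniformly as $t\to0$ and satisfy
$$
\iint g\,\varphi(X,y+tX_1)=\iint g_t\,\varphi(X,y)\qquad\text{for all smooth }\varphi\text{ and }z\in\mathcal Z .
$$

Expand the left side in $t$, with integral remainder of order $M=|\mathcal Z|$. For $1\le s<M$, the coefficient of $t^s/s!$ is $\int\chi X_1^sF_s(X)\,dv$, where $F_s(x)=\int\eta\,(\partial_y^s\varphi)(x,b_0+b_2x_2)\,db$. We have
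$$
x_2^lF_s(x)=(-1)^s\int(\partial_{b_0}^{s-l}\partial_{b_2}^l\eta)\,\varphi(x,b_0+b_2x_2)\,db .
$$
By (12), the coefficient equals $\iint h_s\varphi(X,y)$, where $h_s=(-1)^s\sum_l(\mathcal M_{sl}^*\chi)\,\partial_{b_0}^{s-l}\partial_{b_2}^l\eta$ does not depend on $z$.

After a translation in $b_0$, the remainder at $z$ is $t^M\iint R_{z,t}\,(\partial_y^M\varphi)(X,y)$, where
$$
R_{z,t}=\chi(v)X_1(z)^M\int_0^1\frac{(1-u)^{M-1}}{(M-1)!}\,\eta\big(b_0-utX_1(z),b_2\big)\,du .
$$
Define
$$
\mathcal Q_z=\partial_{b_0}\prod_{z'\in\mathcal Z\setminus\{z\}}\frac{\partial_{b_2}-X_2(z')\partial_{b_0}}{X_2(z)-X_2(z')}.
$$
Applied to $\varphi(X,y)$, this gives $\partial_y^M\varphi$ at the instrument value $z$ and zero at all other values. So we may take
$$
g_t=g+\sum_{s=1}^{M-1}\frac{t^s}{s!}h_s+t^M\sum_{z\in\mathcal Z}\mathcal Q_z^*R_{z,t}.
$$
Setting $\varphi=1$ shows that $g_t$ integrates to one.

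Let $f_0$ be the uniform density on a bounded open subset of $\mathcal O\times\mathbb R^2$ that contains all these supports. The first structure has $B_1=0$ and density $(1-\varepsilon)g+\varepsilon f_0$. The other two put the density $(1-\varepsilon)g$ on $\{B_1=\pm t\}$ and the density $\varepsilon f_0+(1-\varepsilon)(g-g_{\pm t})$ on $\{B_1=0\}$. The latter is nonnegative for small $t$. All three structures are observationally equivalent by construction. ∎

**Proof of Proposition 2.** Condition on $(B,V)$ and write $\Delta=I-A$, so that $-U=\Delta Z-A_0$. Since $(-U)^\alpha$ has degree at most $|\alpha|$ in $Z$, it is orthogonal to $q_{\alpha+e_j}$. Thus $T$ has mean zero. Similarly, $\mathbb E[ZT'\mid B,V]=\sum_{s<m}M_s$, where
$$
(M_s)_{lj}=\sum_{|\alpha|=s}\frac1{\alpha!}\partial^{\alpha+e_j}\big[z_l(\Delta z)^\alpha\big].
$$

Let $a_s=\sum_{|\alpha|=s}\partial^\alpha(\Delta z)^\alpha/\alpha!$. This is the trace of $p(z)\mapsto p(\Delta z)$ on forms of degree $s$, so it is the sum of all monomials of degree $s$ in the eigenvalues of $\Delta$. Therefore $|a_s|\le\binom{s+d-1}{d-1}\rho^s$, and $\sum_sa_su^s=1/\det(I-u\Delta)$, which is MacMahon's master theorem.

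Direct differentiation shows that $(M_s)_{lj}=\partial a_{s+1}/\partial\Delta_{jl}$. Differentiating the generating function then gives $M_s=\sum_{i\le s}a_i\Delta^{s-i}$. Hence
$$
\mathbb E[XT'\mid B,V]=(I-\Delta)\sum_{s<m}M_s=\sum_{i<m}a_i\,(I-\Delta^{m-i}). \tag{13}
$$
This differs from $I/\det A=\sum_ia_iI$ by at most
$$
\sum_{i<m}|a_i|\rho^{m-i}+\sum_{i\ge m}|a_i|
\le\binom{m+d-1}{d}\rho^m+\binom{m+d-1}{d-1}\frac{\rho^m}{(1-\rho)^d}\le\epsilon_m .
$$
Finally, $\det A>0$ and $\mathbb E[(B_X-\beta^*)/\det A]=0$. So $\|\mathbb E[TX']-\kappa I\|\le\epsilon_m$ and $\|\mathbb E[T(Y-X'\beta^*)]\|\le\epsilon_m\mathbb E\|B_X-\beta^*\|$, which yields the last claim. ∎

**Proof of Theorem 5.** Observational equivalence depends on $Z$ only through $\mathcal Z$, so we may assume that $Z$ has all moments. The upper bound on $D^*$ then follows from Proposition 2. The upper bound on $D$ holds because $\mathbb E[A'B_X]$ is identified and lies within $\rho$ of the APE.

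For the lower bounds, replace $B$ by the reduced form coefficients $\Gamma=\sum_{l=0}^dB_lV_l$, so that $Y(X(z))=\Gamma'\tilde z$. For nonsingular $A$ this is a one-to-one change of coordinates. Let $V^0=(0,I)$.

Let $p$ have degree $m+1$ and vanish on $\mathcal Z$. Write $p(z)=\tilde p(\tilde z,\dots,\tilde z)$ with $\tilde p$ symmetric and $(m+1)$-linear. Choose a monomial $z_jz_{i_1}\cdots z_{i_m}$ that appears in $p$, and set $\mathcal D=\tilde p(\nabla_\Gamma,\nabla_{i_1},\dots,\nabla_{i_m})$. For smooth $\varphi$,
$$
\mathcal D\big[\varphi(X(z),\Gamma'\tilde z)\big]=p(z)\,(\partial_y\partial_{i_1}\cdots\partial_{i_m}\varphi)(X(z),\Gamma'\tilde z), \tag{14}
$$
which is zero on $\mathcal Z$.

Take $K\in C_c^\infty(\mathbb R^d)$ with $\int K=0$ and $\int xK(x)\,dx=e_j$. Near $V^0$,
$$
\Psi\equiv B_j/\det A=\int K(X(z))\,\Gamma'\tilde z\,dz .
$$
By (14), $\mathcal D\Psi$ does not depend on $\Gamma$. At $V^0$ it equals
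$$
\int p\,\partial_{i_1}\cdots\partial_{i_m}K=(-1)^m\,\partial_j\partial_{i_1}\cdots\partial_{i_m}p\ne0 .
$$

Let $\eta$ be a smooth density supported in $\|\Gamma\|\le\frac12$, and let $\chi$ be a smooth density supported in the unit ball of first stage coefficients. Put
$$
\phi_\rho=\eta(\Gamma)\,\rho^{-d(d+1)}\chi\big((V-V^0)/\rho\big),\qquad \sigma=\rho^m\mathcal D\phi_\rho .
$$
Every term of $\mathcal D$ has $m$ derivatives in $V$ and one in $\Gamma$. So $\int|\sigma|$ is a positive constant free of $\rho$, and $\int\sigma\,d\Gamma=0$. For small $\rho$, the normalized positive and negative parts of $\sigma$ are admissible structures with the same distribution of $V$. They are observationally equivalent by (14). Their values of $\kappa\beta_j^*=\mathbb E\Psi$ differ by a fixed nonzero multiple of $\rho^m\int\phi_\rho\,\mathcal D\Psi$. This integral has a nonzero limit and $\kappa\to1$, which proves the lower bound on $D^*$.

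For the APE, repeat the construction with $m=1$, $\Psi=B_1$ and $\mathcal D=\partial_{\Gamma_1}\partial_{A_{22}}-\partial_{\Gamma_2}\partial_{A_{21}}$, where $A_{21}$ and $A_{22}$ now denote single entries. This operator annihilates $\varphi(X(z),\Gamma'\tilde z)$ for every $z$. Since $B_1=\sum_{l\ge1}\Gamma_l(A^{-1})_{l1}$, we have $\mathcal DB_1=1$ at $V^0$. ∎

**Proof of Theorem 6.** (a) The estimator is a rational function of finitely many sample moments of bounded variables. This function is smooth at the population moments, where it equals $\beta_m$. Both claims follow from the delta method.

(b) Below, $C_1,\dots,C_4>1$ depend only on the quantities listed in the theorem. Let $\xi_m$ be the largest error among the sample means of the monomials of degree at most $2m$ in $(Y,X,Z)$. Summing standard deviations gives $\mathbb E\xi_m\le C_1^m/\sqrt n$.

Let $L$ range over a small fixed neighborhood of the affine map $z\mapsto\mathbb E[X\mid Z=z]$. Let $T_L$ and $\widehat T_L$ be the instruments (8) built from $L(Z)$, using population and sample second moment matrices respectively. The density of $L(Z)$ is bounded away from zero on a fixed cube. The orthonormal Legendre polynomials of degree at most $m$ on that cube have coefficients that grow at most geometrically in $m$. So the population matrices have inverses of norm at most $C_2^m$, and they differ from the sample matrices by at most $C_2^m\xi_m$.

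Suppose $C_2^{2m}\xi_m\le\frac12$. Then the inverses differ by at most $2C_2^{3m}\xi_m$. The components of $T_L$ and $\widehat T_L-T_L$ are polynomials in $(X,Z)$ of degree at most $2m-1$. Since $(\alpha+e_j)!/\alpha!\le m$, their absolute coefficients sum to at most $C_3^m$ and $C_3^m\xi_m$, respectively. Hence the sample mean of $\widehat T_L(X',Y)$ differs from $\mathbb E[T_L(X',Y)]$ by at most $C_4^m\xi_m$, uniformly in $L$.

Take $C=C_1\max(C_2^2,C_4)$. The choice of $m$ gives $C^m/\sqrt n\le\rho^m\to0$. So the event above has probability tending to one, and the sampling error is $O_{\mathbb P}(\rho^m)$.

At the estimated first stage, Proposition 2 applies with $\rho+O_{\mathbb P}(n^{-1/2})$ in place of $\rho$, and with $\kappa\ge2^{-d}$. Because $m=O(\log n)$, the resulting $\epsilon_m$ is $O_{\mathbb P}(m^d\rho^m)$. Thus $\widehat\beta_m-\beta^*=O_{\mathbb P}(m^d\rho^m)$, and $\rho^m\le n^{-\nu}/\rho$. ∎
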